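\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\ball}{{\rm B}}
\newcommand{\Der}{{\rm D}}
\newcommand{\Tang}{{\rm T}}
\newcommand{\Norm}{{\rm N}}
\newcommand{\FNorm}{\widehat{\rm N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\liplsc}{liplsc}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Argmin}{Argmin}

\title{\bf On the generic equivalence of calmness and Aubin continuity for
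variational systems, with application to parametric optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a single point, calmness and Lipschitz lower semicontinuity are
independent properties. This paper asks at how many values of the parameter
they can differ for the solution mapping to a generalized equation. For every
mapping with closed graph and values in a complete separable metric space, it
is shown that outside a meagre set of parameters the calmness modulus equals
the Aubin modulus at all solutions. Thus calmness generically implies Lipschitz
lower semicontinuity, whereas the converse is false. For an amply parameterized
$C^1$ base and a convex or polyhedral field, the exceptional parameters lie on
countably many Lipschitz hypersurfaces, although Sard's theorem fails for such
data. For semialgebraic fields this remains true with one parameter. With two
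parameters, calmness without Lipschitz lower semicontinuity can occur almost
everywhere in a square. Applications to constraint qualifications are given.
\end{abstract}

\section*{0\quad Introduction}

The stability theory of optimization and equilibrium problems has largely
grown by weakening assumptions. A regularity property is introduced, it is seen
to fail in cases of interest, and a weaker one is isolated which still supports
the desired conclusions. One example suffices to show that the new property is
really weaker. Problems, however, come in families, and an example does not
tell for how many members of a family something has been gained.

The families considered here are the {\it parameterized generalized equations}
$$
  \hbox{find $x\in X$ such that }\ f(p,x)\in F(p,x), \leqno(\mathcal{GE}_p)
$$
with {\it base} $f:P\times X\longrightarrow Y$ and {\it field}
$F:P\times X\longrightarrow 2^Y$. Their solution mapping, or {\it variational
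system}, is
$$
  G(p)=\{x\in X:\ f(p,x)\in F(p,x)\}.
$$
The standard stability property of $G$ is Aubin continuity, which compares the
solutions at two varying parameters. By freezing one or the other of them, one
is led to calmness and to Lipschitz lower semicontinuity. Uderzo \cite{Uder14}
studied these two properties side by side, and noted that neither implies the
other \cite[Remark 1.1]{Uder14}. He also took up the objection, raised for
instance in \cite{HenOut05}, that criteria for calmness tend to yield Aubin
continuity. His answer is a system satisfying his calmness criterion which is
not Aubin continuous \cite[Example 3.1]{Uder14}. In that system the phenomenon
occurs at exactly one parameter. This suggests the following question.

\begin{quote}
{\it For how many parameters can a variational system have a solution at which
one of these properties holds and another fails?}
\end{quote}

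The answer is not symmetric. Lipschitz lower semicontinuity without calmness
can occur at every parameter. Calmness, on the contrary, usually forces Aubin
continuity with the same modulus. Call $p$ {\it exceptional} if, at some
$x\in G(p)$, the calmness modulus is smaller than the (possibly infinite) Aubin
modulus. The main results are summarized below, where the last three rows
presuppose a surjectivity condition which is automatic for right-hand side
perturbations.

\begin{center}
\begin{tabular}{|l|l|}
\hline
data & exceptional parameters \\ \hline\hline
closed graph, $X$ complete and separable & form a meagre set \\ \hline
$C^1$ base, field with convex & lie on countably many \\
or polyhedral graph & Lipschitz hypersurfaces \\ \hline
$C^1$ base, semialgebraic field, $P=\R$ & form a countable set \\ \hline
$C^1$ base, semialgebraic field, $P=\R^2$ & may fill almost all of a square \\ \hline
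\end{tabular}
\end{center}

Earlier genericity results are of two kinds. The classical theorem on generic
continuity of multifunctions \cite[Theorem 5.55]{RocWet98} needs only a closed
graph, but gives no rate. Theorems of Sard type give Aubin continuity for most
parameters, but need either smoothness of an order depending on the dimensions,
or a tame graph \cite{DanPan11,Ioff08,SpiRoc79}. The present results apply
where no Sard theorem is available. Already for one $C^1$ equation, Aubin
continuity may fail for a whole interval of right-hand sides \cite{Whit35}. It
turns out that calmness then fails too, with countably many exceptions.

Two pointwise results are close antecedents. According to \cite{KlaKum02},
Aubin continuity follows from Lipschitz lower semicontinuity at a point together
with uniform calmness at all nearby points of the graph; the two properties at
one point do not suffice \cite[Example 2.3]{CiFaKr19}. Here calmness is assumed
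at one point only, and lower semicontinuity is part of the conclusion. For
smooth equations, Izmailov, Kurennoy and Solodov \cite{IzKuSo18} showed that a
singular solution satisfying an error bound survives only under an
asymptotically thin set of perturbations. Theorem \ref{thm:cq} below uses the
same observation to obtain a global statement about all such solutions. To the
author's knowledge, the size of the exceptional set has not been studied before.

Section \ref{sec:pre} contains the preliminaries. Section \ref{sec:metric}
treats metric spaces. Section \ref{sec:smooth} treats smooth bases and includes
the counterexample with two parameters. Section \ref{sec:appl} gives
applications to parametric optimization.

Throughout, $\ball(x,r)$ is a closed ball, $\ball(S,r)=\{x:\dist(x,S)\le r\}$,
and $\dist(x,\varnothing)=+\infty$. The closure of $S$ is $\cl S$, and the graph
of a multifunction $\Phi$ is $\gph\Phi$. A set is {\it meagre} if it is a
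countable union of nowhere dense sets, and {\it polyhedral} if it is a finite
union of convex polyhedra. Finite-dimensional spaces carry the Euclidean norm.
Derivatives are denoted by $\Der$ and adjoints by an asterisk.

\section{Preliminaries from variational analysis}\label{sec:pre}

\subsection{Lipschitzian properties and their moduli}

\begin{definition}\label{def:prop}
Let $\Phi:P\longrightarrow 2^X$ act between metric spaces and let
$\bar x\in\Phi(\bar p)$. At $(\bar p,\bar x)$ the mapping $\Phi$ is called

(i) {\it Lipschitz lower semicontinuous} (Lipschitz l.s.c.) if, for some
$\ell,\delta>0$,
$$
 \dist(\bar x,\Phi(p))\le\ell\, d(p,\bar p),\quad\forall p\in\ball(\bar p,\delta);
$$

(ii) {\it calm} if, for some $\ell,\delta>0$,
$$
 \dist(x,\Phi(\bar p))\le\ell\, d(p,\bar p),\quad\forall p\in\ball(\bar p,\delta),\
 \forall x\in\Phi(p)\cap\ball(\bar x,\delta);
$$

(iii) {\it Aubin continuous} if, for some $\ell,\delta>0$,
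$$
 \dist(x,\Phi(p'))\le\ell\, d(p,p'),\quad\forall p,p'\in\ball(\bar p,\delta),\
 \forall x\in\Phi(p)\cap\ball(\bar x,\delta).
$$
The infima of the admissible $\ell$ are denoted by $\liplsc\Phi(\bar p,\bar x)$,
$\clm\Phi(\bar p,\bar x)$ and $\lip\Phi(\bar p,\bar x)$, respectively. Each of
them is $+\infty$ when the corresponding property fails.
\end{definition}

Clearly $\liplsc\Phi\le\lip\Phi$ and $\clm\Phi\le\lip\Phi$. The {\it
exceptional set} of $\Phi$ is
$$
 \Exc\Phi=\{p\in P:\ \clm\Phi(p,x)<\lip\Phi(p,x)\hbox{ for some }x\in\Phi(p)\}.
$$
Thus, for $p\notin\Exc\Phi$, one has
\begin{equation}\label{eq:moduli}
 \liplsc\Phi(p,x)\le\lip\Phi(p,x)=\clm\Phi(p,x),\quad\forall x\in\Phi(p).
\end{equation}

The next notion allows one to deal with all solutions at once.

\begin{definition}\label{def:E}
Let $X$ be separable and fix a countable base of open sets. For $V$ in this base
and rational $\ell,\delta>0$, the {\it calmness set} $E(V,\ell,\delta)$ of $\Phi$
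consists of all $e\in P$ such that
\begin{equation}\label{eq:E}
 \dist(z,\Phi(e))\le\ell\, d(q,e),\quad\forall q\in\ball(e,\delta),\
 \forall z\in\Phi(q)\cap V.
\end{equation}
\end{definition}

\begin{remark}\label{rem:E}
There are countably many calmness sets. If $\ell>\clm\Phi(p,x)$ is rational,
Definition \ref{def:prop}(ii) provides $V$ and $\delta$ with $x\in V$ and
$p\in E(V,\ell,\delta)$.

Inequality (\ref{eq:E}) can also be read with $(q,z)$ fixed and $e$ varying. It
then expresses Lipschitz lower semicontinuity at $(q,z)$ along the calmness
set. The positive results below combine this reading with the fact that any set
is large around most of its own points.
\end{remark}

\subsection{Tangents, normals and thin sets}

Let $z\in\Gamma\subseteq\R^N$. The {\it contingent cone} $\Tang(z,\Gamma)$
consists of the limits of sequences $w_i$ with $z+t_iw_i\in\Gamma$ for some
$t_i\downarrow0$. A vector $w$ is {\it derivable} if $\dist(z+tw,\Gamma)=o(t)$ as
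$t\downarrow0$. The {\it Fr\'echet normal cone} $\FNorm(z,\Gamma)$ consists of
all $v$ with $\langle v,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in\Gamma$. The {\it
limiting normal cone} $\Norm(z,\Gamma)$ consists of the limits of sequences
$v_i\in\FNorm(z_i,\Gamma)$ with $z_i\to z$ in $\Gamma$.

Two known facts will be used. First, let $\Psi$ be a $C^1$ mapping between
Euclidean spaces, with $\Psi(z)\in\Gamma$ and $A=\Der\Psi(z)$ surjective. Then
\begin{equation}\label{eq:chain}
 \Tang(z,\Psi^{-1}(\Gamma))=A^{-1}\Tang(\Psi(z),\Gamma),\qquad
 \Norm(z,\Psi^{-1}(\Gamma))=A^*\Norm(\Psi(z),\Gamma),
\end{equation}
and the second formula also holds for $\FNorm$ \cite[Exercise 6.7]{RocWet98}.
Second, if $\Phi:\R^k\longrightarrow2^{\R^n}$ has closed graph, the Mordukhovich
criterion \cite[Theorem 9.40]{RocWet98} states that
\begin{equation}\label{eq:mord}
 \lip\Phi(p,x)=\sup\{\|p^*\|:\ (p^*,x^*)\in\Norm((p,x),\gph\Phi),\ \|x^*\|\le1\}.
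\end{equation}

\begin{definition}
A closed set $\Gamma\subseteq\R^N$ is {\it tangentially determined} at
$z\in\Gamma$ if every vector in $\Tang(z,\Gamma)$ is derivable and
$\Norm(z,\Gamma)\subseteq\Norm(0,\Tang(z,\Gamma))$.
\end{definition}

\begin{lemma}\label{lem:td}
(i) Closed convex sets, Clarke regular closed sets and polyhedral sets are
tangentially determined at each of their points.

(ii) If $\Gamma$ is tangentially determined at $\Psi(z)$, where $\Psi$ is $C^1$
and $\Der\Psi(z)$ is surjective, then $\Psi^{-1}(\Gamma)$ is tangentially
determined at $z$.
\end{lemma}

\begin{proof}
(i) For a Clarke regular set, in particular a convex one, all tangent vectors
are derivable, and $\Tang(z,\Gamma)$ is a convex cone with polar
$\Norm(z,\Gamma)$ \cite[Corollary 6.30]{RocWet98}. That polar is
$\Norm(0,\Tang(z,\Gamma))$. A polyhedral set coincides with $z+\Tang(z,\Gamma)$
near $z$, which gives both requirements.

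(ii) Put $A=\Der\Psi(z)$ and $T=\Tang(\Psi(z),\Gamma)$. If $Aw\in T$, the
Lyusternik--Graves theorem gives, for some $K$,
$$
 \dist(z+tw,\Psi^{-1}(\Gamma))\le K\dist(\Psi(z+tw),\Gamma)=o(t).
$$
By (\ref{eq:chain}), applied first to $\Psi$ and then to $A$, one also has
$\Norm(z,\Psi^{-1}(\Gamma))\subseteq A^*\Norm(0,T)=\Norm(0,A^{-1}T)$.
\end{proof}

\begin{definition}
Let $1\le c\le k$. A subset of $\R^k$ is {\it $c$-thin} if it is covered by
countably many sets $\{\xi+\lambda(\xi):\xi\in L^\perp\}$, where $L$ is a subspace
of dimension $c$ and $\lambda:L^\perp\longrightarrow L$ is Lipschitz. For $c=1$
it is simply called {\it thin}.
\end{definition}

A $c$-thin set is meagre and has Hausdorff dimension at most $k-c$. Thin subsets
of $\R$ are countable. The next lemma is a variant of the classical theorem on
contingents (see \cite[Chapter IX]{Saks37}).

\begin{lemma}\label{lem:thin}
Let $E\subseteq\R^k$ be arbitrary. The points $p\in E$ for which some subspace
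$L$ of dimension $c$ satisfies
$$
 L\cap\Tang(p,E)\cap(-\Tang(p,E))=\{0\}
$$
form a $c$-thin set. In particular, $\{p\in E:\Tang(p,E)\ne\R^k\}$ is thin.
\end{lemma}

\begin{proof}
Consider the finite unions $K$ of closed balls with rational centres and radii
such that $K\cap(-K)$ misses some subspace of dimension $c$. They form a
countable family. For each $K$ fix one such subspace $L_K$.

Let $p$ be as in the statement. By compactness, the set of unit vectors in
$\Tang(p,E)$ lies in the interior of some $K$ of this family. Hence, for some
rational $\delta>0$,
\begin{equation}\label{eq:K}
 \frac{e-p}{\|e-p\|}\in K,\quad\forall e\in E\cap\ball(p,\delta),\ e\ne p.
\end{equation}
For fixed $K$ and $\delta$, split the set of all $p\in E$ satisfying
(\ref{eq:K}) into countably many pieces of diameter at most $\delta$. If $p\ne p'$
belong to one piece, then $(p'-p)/\|p'-p\|$ lies in the compact set $K\cap(-K)$,
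which misses $L_K$. The orthogonal projection $\Pi$ onto $L_K^\perp$ therefore
satisfies $\|\Pi(p'-p)\|\ge\gamma\|p'-p\|$ on the piece, for some $\gamma>0$. So
the piece is the graph of a Lipschitz mapping from a subset of $L_K^\perp$ into
$L_K$, and this mapping has a Lipschitz extension to $L_K^\perp$.

For the last assertion take $L=\R u$, with $u\notin\Tang(p,E)$.
\end{proof}

\section{Calmness of variational systems in metric spaces}\label{sec:metric}

The first result requires no nondegeneracy condition.

\begin{theorem}\label{thm:meagre}
Let $P$, $X$ and $Y$ be metric spaces and let $G$ be the solution mapping to
$(\mathcal{GE}_p)$. Suppose that:

(i) $X$ is complete and separable;

(ii) $\gph G$ is closed, as is the case if $f$ is continuous and $\gph F$ is
closed.

\noindent Then $\Exc G$ is meagre. In particular, for all $p$ outside a meagre
set, $G$ is Aubin continuous and Lipschitz l.s.c. at every $(p,x)$ at which it
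is calm.
\end{theorem}

\begin{proof}
Let $M$ be the union of the boundaries of the sets $\cl E$, where $E$ runs over
the calmness sets of $G$. The boundary of a closed set is nowhere dense, so $M$
is meagre. Fix $\bar p\notin M$, $\bar x\in G(\bar p)$ and a rational
$\ell>\clm G(\bar p,\bar x)$. It suffices to show that
$\lip G(\bar p,\bar x)\le\ell$.

Take $E=E(V,\ell,\delta)$ with $\bar x\in V$ and $\bar p\in E$. Since
$\bar p\notin M$, it is an interior point of $\cl E$. Choose $r>0$ such that
$$
 \ball(\bar p,r)\subseteq\cl E,\qquad 4r\le\delta,\qquad
 \ball(\bar x,(4\ell+2)r)\subseteq V.
$$
Let $p,p'\in\ball(\bar p,r)$, $z_0\in G(p)\cap\ball(\bar x,r)$ and
$\epsilon\in(0,r)$. Put $e_0=p$ and, for $i\ge1$, choose $e_i\in E$ with
$d(e_i,p')\le2^{-i}\epsilon$. Then
\begin{equation}\label{eq:sum}
 \sum_{i\ge0}d(e_i,e_{i+1})\le d(p,p')+2\epsilon\le4r\le\delta.
\end{equation}
Given $z_i\in G(e_i)\cap V$, inequality (\ref{eq:E}) with $e=e_{i+1}$ and $q=e_i$
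yields $z_{i+1}\in G(e_{i+1})$ such that
$$
 d(z_i,z_{i+1})\le\ell\, d(e_i,e_{i+1})+2^{-i-1}\epsilon.
$$
By (\ref{eq:sum}), $d(z_{i+1},\bar x)\le r+4\ell r+\epsilon$. Hence
$z_{i+1}\in V$ and the construction continues.

The sequence $(z_i)$ is Cauchy. Its limit belongs to $G(p')$, because
$e_i\to p'$ and the graph is closed. Consequently
$$
 \dist(z_0,G(p'))\le\ell\, d(p,p')+(2\ell+1)\epsilon.
$$
Letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

The iteration above is the usual passage from approximate to exact solvability
in open mapping theorems (see \cite{Cibu23}). The next example shows that the
roles of the two weak properties cannot be exchanged.

\begin{example}
Let $P=X=Y=\R$, $f(p,x)=x$ and $F(p,x)=G(p)$, where
$$
 G(p)=\{0\}\cup\{g_j(p):\ j\ge1\},\qquad g_j(p)=4^{-j}\bigl(2+\sin(8^jp)\bigr).
$$
The graph of $G$ is closed and is a union of graphs of Lipschitz functions. So
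$G$ is Lipschitz l.s.c. at every point of its graph.

Given any $p$, choose $q_j$ with $|q_j-p|\le2\pi8^{-j}$ and
$|g_j(q_j)-g_j(p)|\ge4^{-j}$. The range of $g_j$ is at distance at least
$4^{-j-1}$ from $0$ and from the other ranges. Hence
$\dist(g_j(q_j),G(p))\ge4^{-j-1}$, while $g_j(q_j)\to0$. Thus there is no $p$ for
which $G$ is calm at $(p,0)$.
\end{example}

\begin{remark}
Separability cannot be dropped. Let $P=\R$, and let $X$ be the real line with the
discrete metric. The mapping $G(p)=\{p\}$ has closed graph and is calm
everywhere, but it is nowhere Lipschitz l.s.c.
\end{remark}

\section{Calmness of variational systems with smooth base}\label{sec:smooth}

A meagre set can have full measure. To obtain sharper bounds, let now $P=\R^k$,
$X=\R^n$ and $Y=\R^m$, and let the field have the form
\begin{equation}\label{eq:field}
 F(p,x)=\Theta(g(p,x)),
\end{equation}
with $g:\R^k\times\R^n\longrightarrow\R^{m'}$ and
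$\Theta:\R^{m'}\longrightarrow2^{\R^m}$. Setting $\Psi=(g,f)$ and
$\Gamma=\gph\Theta$, one has
$$
 \gph G=\Psi^{-1}(\Gamma).
$$
Constant fields correspond to $m'=0$, and fields depending only on $x$ to
$g(p,x)=x$. In both cases $\Der\Psi$ is surjective whenever $\Der_pf$ is. The
latter is the ample parameterization condition of \cite{DonRoc01}. It always
holds for $f(p,x)=h(x)-p$, and it places no restriction on $\Der_xf$.

\subsection{Convex and polyhedral fields}

\begin{theorem}\label{thm:thin}
Let $G$ be the solution mapping to $(\mathcal{GE}_p)$, with field
(\ref{eq:field}). Suppose that:

(i) $\Psi$ is of class $C^1$;

(ii) $\Der\Psi$ is surjective at each point of $\gph G$;

(iii) $\Gamma$ is closed and tangentially determined at each of its points (for
instance, convex or polyhedral).

\noindent Then $\Exc G$ is thin. That is, (\ref{eq:moduli}) holds for $G$ at all
parameters outside countably many Lipschitz hypersurfaces.
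\end{theorem}

\begin{proof}
Let $M$ be the union of the sets $\{e\in E:\Tang(e,E)\ne\R^k\}$ over all calmness
sets $E$ of $G$. It is thin by Lemma \ref{lem:thin}. Fix $p\notin M$, $x\in G(p)$
and a rational $\ell>\clm G(p,x)$. Take $E=E(V,\ell,\delta)$ with $x\in V$ and
$p\in E$, so that $\Tang(p,E)=\R^k$. By Lemma \ref{lem:td}, the closed set
$\gph G$ is tangentially determined at $(p,x)$. Put $T=\Tang((p,x),\gph G)$.

Let us show first that
\begin{equation}\label{eq:Tlip}
 \forall(u,w)\in T,\ \forall u'\in\R^k,\ \exists w':\quad (u',w')\in T,\quad
 \|w'-w\|\le\ell\|u'-u\|.
\end{equation}
There are $t_i\downarrow0$ and $u_i'\to u'$ with $e_i=p+t_iu_i'\in E$. Since
$(u,w)$ is derivable, for the same $t_i$ there are $(u_i,w_i)\to(u,w)$ with
$x+t_iw_i\in G(p+t_iu_i)$. For large $i$, inequality (\ref{eq:E}) applies with
$e=e_i$, $q=p+t_iu_i$ and $z=x+t_iw_i$. It gives $w_i'$ such that
$$
 x+t_iw_i'\in G(p+t_iu_i'),\qquad\|w_i'-w_i\|\le\ell\|u_i'-u_i\|.
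$$
Any cluster point $w'$ of the bounded sequence $(w_i')$ satisfies
(\ref{eq:Tlip}).

Now let $(u,w)\in T$ and $(p^*,x^*)\in\FNorm((u,w),T)$. Applying (\ref{eq:Tlip})
with $u'=u+tp^*$, one obtains, as $t\downarrow0$,
$$
 t\|p^*\|^2-t\ell\|p^*\|\|x^*\|\le\langle p^*,u'-u\rangle+\langle x^*,w'-w\rangle
 \le o(t).
$$
Therefore $\|p^*\|\le\ell\|x^*\|$. By passing to the limit, this inequality holds
on $\Norm(0,T)$, which contains $\Norm((p,x),\gph G)$. Formula (\ref{eq:mord})
yields $\lip G(p,x)\le\ell$. Hence $\Exc G\subseteq M$.
\end{proof}

\begin{remark}
(i) Hypersurfaces do occur, even densely. Let $h\in C^\infty(\R)$ take each
rational value on some open interval. For the system
$(h(x_1),x_2,\dots,x_k)=p$, every $p$ with rational $p_1$ has a solution at which
$G$ is calm but not Lipschitz l.s.c.

(ii) A Lipschitz base is not enough. As in \cite[Example 9]{DanPan11}, let $h$ be
a primitive of the characteristic function of a measurable set which, like its
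complement, has positive measure in every interval. The solution mapping to
$h(x)=p$ is an increasing function on the interval $h(\R)$, so it is calm almost
everywhere there. It is nowhere Aubin continuous, since $h'$ vanishes on a dense
set.

(iii) Polyhedral fields cover complementarity and disjunctive constraints. They
also cover variational inequalities $p\in h(x)+\Norm(x,Q)$, with $h$ of class
$C^1$ and $Q$ a convex polyhedron. For these, Aubin continuity is equivalent to
strong regularity \cite{DonRoc96}. So, outside a thin set of parameters, every
solution at which $G$ is calm is strongly regular.
\end{remark}

\subsection{Semialgebraic fields}

Semialgebraic sets need not be tangentially determined. Whether they can be
admitted in Theorem \ref{thm:thin} depends on the number of parameters.

\begin{theorem}\label{thm:one}
Let hypotheses (i) and (ii) of Theorem \ref{thm:thin} hold. If $k=1$ and $\Gamma$
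is closed and semialgebraic, then $\Exc G$ is countable.
\end{theorem}

\begin{proof}
For each calmness set $E$ put
$$
 E^1=\{e\in E:\ \Tang(e,E)=\R\},\qquad E^2=\{e\in E^1:\ \Tang(e,E^1)=\R\}.
$$
By Lemma \ref{lem:thin}, the union $M$ of all the sets $E\setminus E^2$ is
countable. Fix $p\notin M$, $x\in G(p)$ and a rational $\ell>\clm G(p,x)$. Take
$E=E(V,\ell,\delta)$ with $x\in V$ and $p\in E$, so that $p\in E^2$.

Observe first that
\begin{equation}\label{eq:frechet}
 e\in E^1,\ \ z\in G(e)\cap V,\ \ (e^*,z^*)\in\FNorm((e,z),\gph G)
 \quad\Longrightarrow\quad|e^*|\le\ell\|z^*\|.
\end{equation}
Indeed, take $e_i\in E\setminus\{e\}$ with $e_i\to e$ and $e^*(e_i-e)\ge0$. By
(\ref{eq:E}), for large $i$ there are $z_i\in G(e_i)$ with
$\|z_i-z\|\le\ell|e_i-e|$. Testing the normal against $(e_i,z_i)$ gives
$(|e^*|-\ell\|z^*\|)|e_i-e|\le o(|e_i-e|)$, whence (\ref{eq:frechet}).

Now let $(p^*,x^*)\in\Norm((p,x),\gph G)$. By (\ref{eq:chain}), it equals
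$\Der\Psi(p,x)^*v$ for some $v\in\Norm(\Psi(p,x),\Gamma)$. The graph of
$\FNorm(\cdot,\Gamma)$ is semialgebraic, by the Tarski--Seidenberg theorem, and
$(\Psi(p,x),v)$ lies in its closure. The curve selection lemma
\cite[Theorem 2.5.5]{BoCoRo98} provides a continuous path $(y(t),v(t))$ which
starts at this point and lies in that graph for $t>0$. Compose $y(t)$ with a
continuous local right inverse of $\Psi$ through $(p,x)$. One obtains, for small
$t$, a continuous path $(p(t),x(t))$ in $\gph G$ starting at $(p,x)$. For $t>0$
it carries the Fr\'echet normals $\Der\Psi(p(t),x(t))^*v(t)$, which tend to
$(p^*,x^*)$ as $t\downarrow0$.

For every small $\epsilon>0$, the set $\{p(t):0<t\le\epsilon\}$ is an interval
with $p$ in its closure. It meets $E^1$, because $p$ belongs to $E^1$ and is
approached by $E^1$ from both sides. Hence $p(t_i)\in E^1$ for some
$t_i\downarrow0$. Passing to the limit in (\ref{eq:frechet}), one finds
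$|p^*|\le\ell\|x^*\|$. By (\ref{eq:mord}), $\lip G(p,x)\le\ell$, and so
$\Exc G\subseteq M$.
\end{proof}

With two parameters a path can avoid a set of large measure, and the conclusion
breaks down. The construction uses nested bump functions, in the manner of the
counterexamples to Sard's theorem of Whitney \cite{Whit35} and Kaufman
\cite{Kauf79}.

Put $\rho=3/4$ and $\tau=2/3$. Consider words whose letters
$\sigma_j=(\sigma_j',\sigma_j'')$ belong to $\{-1,1\}^2$. Finite words are
denoted by $\sigma$ and infinite ones by $\omega$. Write $|\sigma|$ for the
length, $\sigma|i$ for the initial segment of length $i$, and
$$
 (s_\sigma,y_\sigma)=\sum_j2^{-j}\sigma_j,
$$
with the same notation for infinite words. The points $(s_\omega,y_\omega)$ fill
the square $[-1,1]^2$.

\begin{lemma}\label{lem:bump}
There exist points $a_\omega\in\R^7$, smooth functions
$\beta_\sigma:\R^7\longrightarrow[0,1]$ and a constant $K$ such that, for every
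$j\ge1$:

(a) the functions $\beta_\sigma$ with $|\sigma|=j$ have pairwise disjoint
supports;

(b) if $|\sigma|=j$ and $\beta_\sigma(x)>0$, then $\beta_{\sigma|i}(x)=1$ for
$1\le i<j$;

(c) $\beta_{\omega|j}=1$ on $\ball(a_\omega,\rho^{j+1})$;

(d) $\|\Der^r\beta_\sigma\|\le K\rho^{-rj}$ for $|\sigma|=j$ and $r=1,2$.
\end{lemma}

\begin{proof}
Let $\nu$ be a bijection from the alphabet onto $\{0,1,2,3\}$, and let
$\mathbf e_0,\dots,\mathbf e_6$ be the standard basis of $\R^7$. Set
$$
 a_\omega=6\sum_{j\ge1}\nu(\omega_j)\rho^j\,\mathbf e_{j\bmod7}.
$$
Suppose that two infinite words first differ at the place $i$. Since
$\rho^7<1/7$, the corresponding points differ in the coordinate $i\bmod7$ by at
least
$$
 6\rho^i\Bigl(1-\frac{3\rho^7}{1-\rho^7}\Bigr)\ge3\rho^i.
$$
So the sets $A_\sigma=\{a_\omega:\omega|j=\sigma\}$, $|\sigma|=j$, are at mutual
distances at least $3\rho^j$.

Let $\beta_\sigma$ be the convolution of the characteristic function of
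$\ball(A_\sigma,\frac78\rho^j)$ with a standard mollifier of radius
$\frac18\rho^j$. It equals $1$ on $\ball(A_\sigma,\rho^{j+1})$, is supported in
$\ball(A_\sigma,\rho^j)$ and satisfies (d). Properties (a), (b) and (c) follow.
\end{proof}

By (a) and (d), and because $2\rho^2>1$, the function
\begin{equation}\label{eq:w}
 w(x)=\sum_{j\ge1}2^{-j}\sum_{|\sigma|=j}\sigma_j'\,\beta_\sigma(x)
\end{equation}
is of class $C^2$. Each term is constant near $a_\omega$, so
$w(a_\omega)=s_\omega$ and $\Der w(a_\omega)=0$. In particular, every point of
$[-1,1]$ is a critical value of $w$.

\begin{theorem}\label{thm:two}
Let the field be constantly equal to the closed semialgebraic set
$$
 C=\{(t,v)\in\R^2:\ t\le0\ \hbox{ or }\ |v|\ge t^4\}.
$$
There exists a $C^1$ base $f:\R^2\times\R^7\longrightarrow\R^2$, with $\Der_pf$
everywhere invertible, having the following property. For almost every
$p\in[-1,1]^2$ there is $a\in G(p)$ such that $\clm G(p,a)=0$, while $G$ is not
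Lipschitz l.s.c. at $(p,a)$.
\end{theorem}

\begin{proof}
{\it Step 1: the base.} Fix a smooth $\chi:\R\longrightarrow[0,1]$ which equals
$1$ on $(-\infty,3/4]$ and $0$ on $[1,+\infty)$. For $|\sigma|=j$ put
$\chi_\sigma(s)=\chi((s-s_\sigma)/\tau^j)$, and let
$\beta_j=\sum_{|\sigma|=j}\beta_\sigma$. Define
$$
 b(x)=w(x)+\sum_{j\ge1}\tau^j(1-\beta_j(x)),\qquad
 \psi(s,x)=\sum_{j\ge1}2^{-j}\sum_{|\sigma|=j}\sigma_j''\,\chi_\sigma(s)\beta_\sigma(x).
$$
The derivatives of the $j$th terms of these two series are uniformly
$O((\tau/\rho)^j)$ and $O((2\tau)^{-j})$, respectively. Hence $b$ and $\psi$ are
$C^1$ and globally Lipschitz. Moreover $b\ge w$, and
\begin{equation}\label{eq:ata}
 b(a_\omega)=s_\omega,\qquad\Der b(a_\omega)=0,\qquad\psi(s_\omega,a_\omega)=y_\omega.
\end{equation}
The last equality holds because $(s_\omega-s_{\omega|j})/\tau^j\le(2\tau)^{-j}\le3/4$.
For $p=(s,y)$ set
$$
 f(p,x)=\bigl(s-b(x),\ y-\psi(s,x)\bigr).
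$$
The matrix $\Der_pf$ is triangular with unit diagonal.

{\it Step 2: the values of $\psi$ where $s>b(x)$.} Let us show that
\begin{equation}\label{eq:claim}
 s>b(x),\quad\chi_\sigma(s)\beta_\sigma(x)\ne0\quad\Longrightarrow\quad
 \beta_\sigma(x)=1,\quad s-b(x)<2\tau^{|\sigma|}.
\end{equation}
Put $j=|\sigma|$. As $\chi_\sigma(s)\ne0$, one has $s<s_\sigma+\tau^j$. By (a) and
(b) of Lemma \ref{lem:bump}, the first $j-1$ levels in (\ref{eq:w}) add up to
$s_{\sigma|j-1}$. If $\beta_\sigma(x)<1$, the same two properties give
$\beta_i(x)=0$ for all $i>j$. Then
$$
 b(x)\ge s_\sigma-2^{-j}+\sum_{i>j}\tau^i=s_\sigma-2^{-j}+2\tau^j>s,
$$
a contradiction. So $\beta_\sigma(x)=1$, and the first $j$ levels in (\ref{eq:w})
add up to $s_\sigma$. It follows that $b(x)\ge w(x)\ge s_\sigma-2^{-j}$, whence
$s-b(x)<\tau^j+2^{-j}<2\tau^j$. This proves (\ref{eq:claim}).

Consequently, if $s-b(x)\ge2\tau^{j+1}$, only words of length at most $j$
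contribute to $\psi(s,x)$. Let $\sigma$ be the longest contributing word, or the
empty word if there is none. By (a), (b) and (\ref{eq:claim}),
\begin{equation}\label{eq:eta}
 \psi(s,x)=\eta_\sigma(s),\qquad\hbox{where}\quad
 \eta_\sigma(s)=\sum_{i=1}^{|\sigma|}2^{-i}\sigma_i''\,\chi_{\sigma|i}(s).
\end{equation}

{\it Step 3: calmness.} Let $S_j$ be the set of all $(s,y)\in[-1,1]^2$ such that
$|y-\eta_\sigma(s)|<16\tau^{4j}$ for some word of length at most $j$. There are at
most $2\cdot4^j$ such words, so the area of $S_j$ is at most
$$
 128\,(4\tau^4)^j=128\,(64/81)^j.
$$
By the Borel--Cantelli lemma, for almost every $p=(s,y)\in[-1,1]^2$ there is
$j_0$ such that $p\notin S_j$ for all $j\ge j_0$. Fix such a $p$, write
$p=(s_\omega,y_\omega)$ and put $a=a_\omega$.

For $x$ near $a$, the number $t=s-b(x)$ is at most $2\tau^{j_0}$, by
(\ref{eq:ata}). If $t\le0$, then $f(p,x)\in C$. Otherwise
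$2\tau^{j+1}\le t\le2\tau^j$ for some $j\ge j_0$, and (\ref{eq:eta}) gives
$$
 |y-\psi(s,x)|\ge16\tau^{4j}\ge t^4.
$$
Again $f(p,x)\in C$. Thus $G(p)$ contains a neighbourhood of $a$, and therefore
$\clm G(p,a)=0$.

{\it Step 4: failure of Lipschitz lower semicontinuity.} Put
$\hat s_j=s+2\tau^j$ and $q_j=(\hat s_j,\psi(\hat s_j,a))$. By (\ref{eq:ata}) and
the Lipschitz continuity of $\psi$, one has $\|q_j-p\|\le K'\tau^j$ for some
constant $K'$.

Fix any $L>0$. Since $\tau<\rho$ and $\Der b(a)=0$, for large $j$ all
$x\in\ball(a,L\tau^j)$ satisfy
$$
 \|x-a\|\le\rho^{j+1},\qquad\hat s_j-b(x)\ge2\tau^{j+1}.
$$
By Step 2, only words of length at most $j$ contribute to $\psi(\hat s_j,x)$ and
to $\psi(\hat s_j,a)$. For these words $\beta_\sigma(x)=\beta_\sigma(a)$, by (a)
and (c). Hence $f(q_j,x)=(\hat s_j-b(x),0)\notin C$. It follows that
$$
 \dist(a,G(q_j))\ge L\tau^j\ge\frac{L}{K'}\|q_j-p\|
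$$
for all large $j$. As $L$ is arbitrary, $G$ is not Lipschitz l.s.c. at $(p,a)$.
\end{proof}

\begin{remark}
(i) By adding dummy parameters one gets examples for every $k\ge2$. The
exceptional set in Theorem \ref{thm:two} has full measure in the square, yet it
is meagre by Theorem \ref{thm:meagre}. Hypothesis (iii) of Theorem
\ref{thm:thin} fails at the single point $0\in C$. No claim is made that this
hypothesis is necessary for every individual field.

(ii) An approximate version of the implication survives for every
$G:\R^k\longrightarrow2^{\R^n}$ with closed graph, much as in the theorems of
Denjoy type in \cite{Saks37}. Almost every $p$ is a Lebesgue density point of the
closure of each calmness set containing it. For such $p$, every $x\in G(p)$ and
every $\ell>\clm G(p,x)$, inequality (\ref{eq:E}) and the closedness of the graph
give $\dist(x,G(q))\le\ell\|q-p\|$ on a set of parameters $q$ having density one
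at $p$.

(iii) The asymmetry between the two weak properties persists in the setting of
Theorem \ref{thm:thin}. Let the field be the union of the two axes of $\R^2$, and
let $f(p,(x,v))=(w(x)-p_1,\,v-p_2)$. If $p_1=s_\omega$, then $G$ is Lipschitz
l.s.c. at $(p,(a_\omega,p_2))$, as one sees by moving $v$. By (\ref{eq:chain}),
the vector with $p^*=(-1,0)$ and null state component is a limiting normal to
$\gph G$ there, so Aubin continuity fails. Hence calmness fails as well, for all
$p\in[-1,1]\times\R$ outside a thin set.
\end{remark}

\section{Applications to parametric optimization}\label{sec:appl}

Consider the problems
$$
 \min_{x\in X}\varphi(p,x)\quad\hbox{subject to}\quad h(p,x)\in C,
 \leqno(\mathcal P_p)
$$
where $C\subseteq Y$ is closed. Denote by $R(p)$ the feasible region, by
$\val(p)$ the optimal value and by $\Argmin(p)$ the set of global solutions. The
Lipschitz lower semicontinuity of $\Argmin$ is the subject of
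\cite[Section 4]{Uder14}. Generically it follows from calmness alone.

\begin{proposition}
With reference to $(\mathcal P_p)$, suppose that:

(i) $X$ is a complete separable metric space;

(ii) $\varphi$ and $h$ are continuous;

(iii) $\val$ is upper semicontinuous.

\noindent Then, for all $p$ outside a meagre set, $\Argmin$ is Aubin continuous
and Lipschitz l.s.c. at every $(p,x)$ at which it is calm.
\end{proposition}

\begin{proof}
The graph of $\Argmin$ is $\{(p,x):h(p,x)\in C,\ \varphi(p,x)\le\val(p)\}$. It is
closed by (ii) and (iii), so Theorem \ref{thm:meagre} applies.
\end{proof}

Calmness of $R$ is widely used as a constraint qualification. Let now $X=\X$ be a
Banach space, $P=Y=\R^m$ and $h(p,x)=h_0(x)-p$, with $C$ convex. For $x\in R(p)$,
the cone of abnormal multipliers is
$$
 \Lambda(p,x)=\{y^*\in\Norm(h_0(x)-p,C):\ \Der h_0(x)^*y^*=0\}.
$$
Robinson's constraint qualification amounts to $\Lambda(p,x)=\{0\}$. For
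$\theta\in(0,1]$, call $R$ {\it calm of order $\theta$} if Definition
\ref{def:prop}(ii) holds with $d(p,\bar p)^\theta$ in place of $d(p,\bar p)$.

\begin{theorem}\label{thm:cq}
Let $\theta\in(0,1]$ and $1\le c\le m$. Suppose that:

(i) $\X$ is separable and $C$ is closed and convex;

(ii) $h_0$ is Fr\'echet differentiable and, for each $x$,
$$
 h_0(z)-h_0(x)-\Der h_0(x)(z-x)=o(\|z-x\|^{1/\theta})\quad\hbox{as }z\to x.
$$
Then, for all $p$ outside a $c$-thin set, the span of $\Lambda(p,x)$ has
dimension less than $c$ whenever $R$ is calm of order $\theta$ at $(p,x)$. In
particular, outside a thin set of parameters, calmness of order $\theta$ implies
Robinson's constraint qualification.
\end{theorem}

\begin{proof}
Define the calmness sets of $R$ as in Definition \ref{def:E}, with
$d(q,e)^\theta$ on the right side of (\ref{eq:E}). Let $R$ be calm of order
$\theta$ at $(p,x)$, and let the span of $\Lambda(p,x)$ contain a subspace $L$ of
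dimension $c$. Take $E=E(V,\ell,\delta)$ with $x\in V$ and $p\in E$.

For $e\in E$ with $0<\|e-p\|\le\delta$, there is $x_e\in R(e)$ such that
$\|x_e-x\|\le2\ell\|e-p\|^\theta$. If $y^*\in\Lambda(p,x)$, the convexity of $C$
and hypothesis (ii) give
$$
 \langle y^*,e-p\rangle\ge\langle y^*,h_0(x_e)-h_0(x)\rangle=o(\|e-p\|).
$$
Hence $\langle y^*,u\rangle\ge0$ for all $u\in\Tang(p,E)$. So
$\Tang(p,E)\cap(-\Tang(p,E))$ is orthogonal to $L$, and meets $L$ only at $0$. By
Lemma \ref{lem:thin}, such points $p$ form a $c$-thin subset of each of the
countably many sets $E$.
\end{proof}

For $\theta=1$, hypothesis (ii) is mere differentiability. Thus any constraint
qualification which entails calmness can improve on Robinson's only for a thin
set of right-hand sides, even with infinitely many variables. If $\Der h_0$ is
locally Lipschitz, every $\theta>1/2$ is admissible. This bound is sharp.

\begin{example}
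Let $m=1$, $C=\{0\}$ and $h_0(x,\xi,\zeta)=w(x)+\xi^2-\zeta^2$ on $\R^9$, with $w$
as in (\ref{eq:w}). This function is of class $C^2$. A point of $R(q)$ can be
moved into $R(p)$ by increasing $|\xi|$ or $|\zeta|$ by at most $|p-q|^{1/2}$. So
$R$ is calm of order $1/2$ at every point of its graph. Nevertheless, for every
$p=s_\omega\in[-1,1]$ the derivative of $h_0$ vanishes at the feasible point
$(a_\omega,0,0)$, and Robinson's constraint qualification fails there.
\end{example}

\end{document}
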